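# An Efficiency Bound for Orthogonal Series Regression Estimators With an Application to the Cosine Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an orthonormal basis of $L_2(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. Let $V$ be the limiting ratio of the largest to the average pointwise variance of its series estimator under white noise. Let $E_m$ be its asymptotic minimax efficiency over the Sobolev ball of order $m$ when the best nonincreasing weights are used. We show that
$$\sum_{m\ge1}E_m\le (ed/2)\,V+O(\log 2V).$$
On $C^1$ domains the constant $ed/2$ is best possible as $V\to\infty$. On such domains we also find, to first order, the variance ratio needed to attain a prescribed sequence of efficiencies within a factor $1-\epsilon$.

On an interval the cosine series has $E_m=0$ for all $m\ge2$. We show that every summable nonincreasing sequence of efficiencies is attained, up to a constant factor, by an orthonormal basis that is uniformly as close to the cosines as desired. For smooth fixed designs this gives one series estimator with the asymptotic integrated variance of the cosine estimator and the optimal rate at every order, without boundary conditions.

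Keywords: Nonparametric regression; Boundary effects; Pinsker's bound; Denjoy–Carleman condition

## 1. Introduction

On a circle, the trigonometric system gives estimators of constant variance that are asymptotically minimax over Sobolev classes of every order. The situation on an interval is less satisfactory. Eubank, Hart and Speckman (1987), hereafter EHS, compared three trigonometric series estimators. Even the best of them, the cosine estimator, has integrated mean squared error (IMSE) of order $n^{-3/4}$ unless the regression function satisfies boundary conditions. They suggested that it could be modified at the boundary. This paper determines how much a change of basis can achieve.

Several remedies are known once a largest order of smoothness is fixed. One can add polynomials to the series (Eubank and Speckman 1990; Patilea and Saidi 2026), use a spline eigenbasis (Nussbaum 1985), or use boundary wavelets (Cohen, Daubechies and Vial 1993). Schäfer and Ullrich (2025) give a recent account of the approximation power of the cosine system. Legendre polynomials give the optimal rate at all orders, but the endpoint variance of their $\lambda$-term estimator is $\lambda$ times its average variance. Boundedness of this variance ratio is the favorable case in the general theory of series regression (Newey 1997; Belloni et al. 2015). We ask how efficient one basis can be at all orders together when the ratio is bounded.

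Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\Phi=(\varphi_j)_{j\ge0}$ be a real orthonormal basis of $L_2(\Omega)$. In the white noise model one observes
$$Z_j=\theta_j+\sqrt\nu\,\epsilon_j,\qquad \theta_j=\langle\mu,\varphi_j\rangle, \tag{1.1}$$
where the $\epsilon_j$ are independent standard normal variables. Here $\nu=\sigma^2|\Omega|/n$ corresponds to $n$ evenly spread observations with variance $\sigma^2$. A *series estimator* is
$$\mu_w=\sum_jw_jZ_j\varphi_j,\qquad 1\ge w_0\ge w_1\ge\dots\ge0, \tag{1.2}$$
with nonrandom weights. Partial sums, Cesàro means and Pinsker's weights are all of this form.

The $\lambda$-term partial sum has variance $\nu\sum_{j<\lambda}\varphi_j(t)^2$ at $t$. The limiting ratio of its largest to its average variance is
$$V=\limsup_{\lambda\to\infty}\frac{|\Omega|}{\lambda}\Big\|\sum_{j<\lambda}\varphi_j^2\Big\|_\infty . \tag{1.3}$$
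Always $V\ge1$, and $V$ is finite for every uniformly bounded basis.

Section 2 bounds the efficiencies of an arbitrary basis in terms of $V$. Section 3 shows that the bound is asymptotically exact on $C^1$ domains. In Section 4 we return to the interval and remove the $n^{-3/4}$ barrier by a small perturbation of the cosines. Section 5 contains the proofs.

## 2. A Bound for Arbitrary Series Estimators

Write $\|\cdot\|$ for the norm of $L_2(\Omega)$. For $f$ on $\mathbb R^d$ put
$$\|f\|_m^2=(2\pi)^{-d}\int\langle\xi\rangle^{2m}|\hat f(\xi)|^2d\xi,\qquad \langle\xi\rangle^2=1+|\xi|^2.$$
The Sobolev ball $W_m$, $m=1,2,\dots$, consists of the restrictions to $\Omega$ of the functions with $\|f\|_m\le1$. It involves no boundary conditions.

Let $\omega_d$ be the volume of the unit ball and put $\gamma=|\Omega|\omega_d(2\pi)^{-d}$, so that $\gamma=1$ for $(0,\pi)$. We always write $s=m/d$. The set $W_m$ is an ellipsoid. Its squared semiaxes are the eigenvalues of the compression to $L_2(\Omega)$ of the Fourier multiplier $\langle\xi\rangle^{-2m}$. By Widom (1963),
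$$\text{the $j$th of these eigenvalues is }(1+o(1))(j/\gamma)^{-2s}. \tag{2.1}$$
By Pinsker (1980), the minimax IMSE over $W_m$ among all estimators is then asymptotic, as $\nu\to0$, to
$$R_m^*(\nu)=\min_{\lambda>0}\{\kappa_s\nu\lambda+(\lambda/\gamma)^{-2s}\},\qquad \kappa_s=\frac{2s^2}{(s+1)(2s+1)}. \tag{2.2}$$

Define
$$R_m(\nu)=\inf_w\sup_{\mu\in W_m}\mathbb E\|\mu_w-\mu\|^2,\qquad E_m=\liminf_{\nu\to0}\Big(\frac{R_m^*(\nu)}{R_m(\nu)}\Big)^{(2s+1)/(2s)}.$$
Thus $E_m\in[0,1]$ is the fraction of the sample that a minimax estimator needs to match the best series estimator based on $\Phi$. The weights may depend on $m$ and $\nu$, but the basis is fixed. The optimal rate is attained at order $m$ exactly when $E_m>0$.

For a sequence $a=(a_m)_{m\ge1}$ in $[0,1]$, put $\bar a_m=\sup_{l\ge m}a_l$ and
$$U_a(y)=\sup_m\,m\log_+(a_m/y),\qquad I(a)=\int_0^1U_a(y)\,dy.$$
We have $U_a=U_{\bar a}$ and
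$$\#\{m:\bar a_m\ge ey\}\le U_a(y)\le\sum_m\log_+(\bar a_m/y).$$
Integration gives
$$I(a)\le\sum_m\bar a_m\le e\,I(a). \tag{2.3}$$
The functional $I$ is the logarithmic integral of the Denjoy–Carleman theory, and (2.3) is a form of Carleman's inequality (see Koosis 1988).

**Theorem 1.** *Let $\Omega$ be a bounded Lipschitz domain. There is a constant $C_d$, depending only on $d$, such that the efficiencies $E=(E_m)$ of every orthonormal basis with $V<\infty$ satisfy*
$$\frac2d\,I(E)\le V+C_d\log 2V. \tag{2.4}$$
*In particular,*
$$\sum_{m\ge1}E_m\le\sum_{m\ge1}\bar E_m\le\frac{ed}2\,(V+C_d\log 2V). \tag{2.5}$$

It follows that $mE_m\to0$ for every uniformly bounded basis. No such basis can even have $E_m\ge c/(m\log m)$ for all large $m$. This is a boundary effect, since on the circle the trigonometric system has $V=1$ and all efficiencies equal to one.

The cosine basis of $L_2(0,\pi)$ has $V=2$. It has $E_1=1$ because $\sum j^2\theta_j^2=\|\mu'\|^2$. The odd coefficients of $\mu(t)=t$ are of order $j^{-2}$, so no weights give an IMSE of smaller order than $\nu^{3/4}$. Hence $E_m=0$ for $m\ge2$.

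If $d=1$ and $E_m=1$ for one order $m$, then (2.4) gives $V\ge2m-O(\log m)$. The factor $2m$ is familiar as the small-noise ratio of filtering error to smoothing error for a Butterworth spectrum (Van Trees 1968). Theorem 1 also shows that the costs of different orders accumulate. For example, each single requirement $E_m\ge1/m$ contributes a logarithmic integral of one, but together these requirements force $V=\infty$.

## 3. Bases That Attain the Bound

The next result shows that both the functional $I$ and the constant $2/d$ are the correct ones.

**Theorem 2.** *Let $\Omega$ be a bounded interval or a bounded $C^1$ domain, and let $0<\epsilon<1$. There is a constant $C_{\epsilon,d}$ with the following property. For every sequence $a$ in $[0,1]$ with $I(a)<\infty$, some orthonormal basis of continuous functions satisfies*
$$E_m\ge(1-\epsilon)a_m\quad\text{for all }m\ge1,\qquad V\le(1+\epsilon)\frac2d\,I(a)+C_{\epsilon,d}.$$

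**Corollary.** *For $\Omega$ as in Theorem 2, the following hold.*

(i) *As $v\to\infty$,*
$$\sup\Big\{\sum_mE_m:\ V\le v\Big\}=\Big(\frac{ed}2+o(1)\Big)v.$$

(ii) *A basis with $V<\infty$ and $E_m\ge ca_m$ for some $c>0$ and all $m$ exists if and only if $\sum\bar a_m<\infty$.*

The constant in (i) does not depend on the shape of $\Omega$. The statement concerns large $v$, and we do not determine the supremum for a fixed $v$.

## 4. An Application to Cosine Series Estimators

Now let $\Omega=(0,\pi)$, $c_0=\pi^{-1/2}$ and $c_j(t)=(2/\pi)^{1/2}\cos jt$. Theorem 2 controls sums of squares of basis functions, but not their individual sizes. The next theorem shows that the criterion in part (ii) of the Corollary is unchanged if we admit only bases uniformly close to the cosines.

**Theorem 3.** *Let $1\ge a_1\ge a_2\ge\dots>0$ be summable, and let $\epsilon>0$. There are a constant $c=c(a,\epsilon)>0$ and an orthonormal basis of continuous functions such that*
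$$\|\varphi_j-c_j\|_\infty\le\epsilon,\qquad \|\varphi_j-c_j\|^2\le\epsilon^2/(1+j),\qquad E_m\ge ca_m$$
*for all $j\ge0$ and $m\ge1$.*

Such a basis can be used in the fixed design setting of EHS. Suppose that $y_r=\mu(t_r)+\epsilon_r$, $r=1,\dots,n$, with uncorrelated errors of mean zero and variance $\sigma^2$. Suppose also that $\int_0^{t_r}p=(r-1)/n$ for a positive $C^1$ density $p$ on $[0,\pi]$. Cut $[0,\pi]$ at the midpoints between consecutive design points, and let $\Delta_r$ be the cell containing $t_r$. Define
$$\mu_\lambda=\sum_{j=0}^{\lambda}\Big(\sum_{r=1}^ny_r\int_{\Delta_r}\varphi_j\Big)\varphi_j. \tag{4.1}$$
For $\varphi_j=c_j$ this is the cosine estimator of EHS.

**Theorem 4.** *Fix a basis from Theorem 3. Let $m\ge1$ and $\mu\in H^m(0,\pi)$. If $n,\lambda\to\infty$ with $\lambda^2/n=O(1)$, then*
$$\mathbb E\|\mu_\lambda-\mu\|^2=\frac{\sigma^2\lambda}{n\pi}\int_0^\pi\frac{dt}{p(t)}+o(\lambda/n+\lambda^{-2m}). \tag{4.2}$$

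The variance term is exactly that in equation (2.8) of EHS, while their boundary term of order $\lambda^{-3}$ has disappeared. Taking $\lambda$ of order $n^{1/(2m+1)}$ gives the rate $n^{-2m/(2m+1)}$, with the same basis for every $m$. The rates of the cosine estimator can therefore be repaired at all orders at once. By Theorem 1, the minimax constants in (1.1) must then deteriorate as the order grows. These conclusions are asymptotic, and the constant $c$ that we obtain is small when $\epsilon$ is small.

## 5. Proofs of Theorems

For real $\lambda>0$, let $P_\lambda$ be the orthogonal projection onto the span of $\{\varphi_j:j<\lambda\}$. Put
$$\mathbb H=\{x:x_d>0\},\qquad b=\gamma/|\Omega|,\qquad d^*\xi=d\xi/\omega_d.$$
Plancherel's identity reads $\int|k|^2dx=b\int|\hat k|^2d^*\xi$. Under $d^*\xi$ on the unit ball, $y=|\xi|^d$ is uniformly distributed on $(0,1)$.

We begin with two lemmas. The first relates efficiency to approximation.

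**Lemma 1.** *Let $g>0$.*

(i) *If $g<E_m$, then $\sup_{W_m}\|f-P_\lambda f\|\le15m^{3/2}(g\lambda/\gamma)^{-s}$ for all large integers $\lambda$.*

(ii) *If $\sup_{W_m}\|f-P_\lambda f\|\le L(g\lambda/\gamma)^{-s}$ for all large $\lambda$, then $E_m\ge\kappa_sL^{-1/s}g$.*

(iii) *If $\sum\beta_j^2\theta_j^2\le1$ on $W_m$, where $\beta_j\ge0$ is nondecreasing and $\beta_j\sim(gj/\gamma)^s$, then $E_m\ge g$.*

*Proof.* The function $R_m^*$ is homogeneous of degree $2s/(2s+1)$. If $\lambda^*$ is the minimizer in (2.2), then
$$R_m^*(\nu)=(2s+1)(\lambda^*/\gamma)^{-2s}\le\nu\lambda^*.$$

For (i), put $\eta=1/(2s+1)$. Choose $\nu$ so that the minimizer at noise level $\nu/g$ is $\lambda^*=(1-\eta)^2g\lambda$. For large $\lambda$, some weights have maximal risk at most $R_m^*(\nu/g)$. Their variance term gives $\sum w_j^2\le(1-\eta)^2\lambda$. By monotonicity, $w_j\le1-\eta$ for $j\ge\lambda$. Their bias term now gives
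$$\eta\|f-P_\lambda f\|\le(2s+1)^{1/2}(\lambda^*/\gamma)^{-s},\qquad f\in W_m.$$
Since $(1-\eta)^{-2s}\le e$ and $e(2s+1)^{3/2}\le15m^{3/2}$, part (i) follows.

For (ii), the best partial sum has maximal risk at most $(1+o(1))R_m^*(\nu/(\kappa_sL^{-1/s}g))$.

For (iii), take $w_j=(1-\beta_j(g\lambda/\gamma)^{-s})_+$. The squared bias is at most $(g\lambda/\gamma)^{-2s}$, and $\sum w_j^2\sim\kappa_s\lambda$. Optimizing $\lambda$ gives risk at most $(1+o(1))R_m^*(\nu/g)$. ∎

The second lemma is a version of the integral of Bode (1945) and the filtering formula of Yovits and Jackson (1955). We use standard facts about the Hardy space $\mathcal H^2$ of the right half-plane, which consists of the Laplace transforms of functions in $L_2(0,\infty)$ (Garnett 1981). Integrals in the lemma are over the boundary points $z=it$.

**Lemma 2.**

(i) *If $1-F\in\mathcal H^2$, then $\int(|F|^2-1-\log|F|^2)\,dt\le\int|1-F|^2dt$.*

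(ii) *Let $u\ge0$ be integrable with compact support, and set*
$$F(z)=\exp\Big\{-\frac1\pi\int\frac{u(t)}{z-it}\,dt\Big\}.$$
*Then $1-F\in\mathcal H^2$, $|F(it)|=e^{-u(t)}$ a.e., and $\int|1-F|^2dt\le2\int u\,dt$.*

*Proof.* Put $K=1-F$ and $\Pi_x(t)=x/(\pi(x^2+t^2))$ for $x>0$.

For (i), we have $\log|F(x)|\le\int\Pi_x\log|F|$ and $K(x)=\int\Pi_xK$. Therefore
$$\int\Pi_x(|F|^2-1-\log|F|^2)\le\int\Pi_x|K|^2-2\operatorname{Re}K(x)-\log|1-K(x)|^2.$$
As $x\to\infty$, the last two terms together are $O(|K(x)|^2)=o(1/x)$. The integrand on the left is nonnegative. Multiply by $\pi x$ and apply monotone convergence.

For (ii), the Poisson formula gives $|F|\le1$ and the stated boundary modulus. Also $K=O(1/|z|)$ at infinity, so $K\in\mathcal H^2$. Finally, $|K|^2\le2\operatorname{Re}K$ and
$$\int\operatorname{Re}K\,dt=\lim_{x\to\infty}\pi x\operatorname{Re}K(x)=\int u\,dt.\qquad∎$$

### Proof of Theorem 1

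Fix $v>V$ and a finite set $\mathcal M$ of orders $m\ge d$ with $E_m>0$. Choose $0<g_m<E_m$ for $m\in\mathcal M$, and put $g_m=0$ otherwise.

For large integers $\lambda$, every $f$ in the range of $P_\lambda$ satisfies $\|f\|_\infty\le(v\lambda/|\Omega|)^{1/2}\|f\|$. Apply this to the blocks $(P_{2^{l+1}\lambda}-P_{2^l\lambda})f$, $l\ge0$, and bound their $L_2$ norms by Lemma 1(i). For $s\ge1$ we have $\sum_l2^{(l+1)/2-ls}<5$. Hence, if $f=\sum_{\mathcal M}f_m$ with $f_m\in C_c^\infty(\mathbb R^d)$,
$$\sup_\Omega|f|\le(vb\tau^d)^{1/2}\Big(\|f\|+\sum_{\mathcal M}B_m\tau^{-m}\|f_m\|_m\Big), \tag{5.1}$$
where $\tau=(\lambda/\gamma)^{1/d}$ and $B_m=75m^{3/2}g_m^{-s}$.

A Lipschitz boundary has a tangent plane at some point. Take that point as the origin, with the $x_d$ axis pointing inward. The indicator of $\tau\Omega$ then converges a.e. to that of $\mathbb H$. Apply (5.1) to the functions $f_m(\tau\,\cdot)$ and let $\lambda\to\infty$. Writing $|D|$ for the multiplier $|\xi|$, we obtain
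$$|f(0)|\le(vb)^{1/2}\Big(\|f\|_{L_2(\mathbb H)}+\sum_{\mathcal M}B_m\big\||D|^mf_m\big\|_{L_2(\mathbb R^d)}\Big).$$

Now apply the Hahn–Banach theorem in the direct sum of these $L_2$ spaces. It gives a single $k\in L_2(\mathbb H)$ and functions $h_m\in L_2(\mathbb R^d)$, with squared norms at most $vb$ and $vbB_m^2$ respectively, such that
$$f(0)-\int kf=\int h_m\,|D|^mf\qquad(m\in\mathcal M,\ f\in C_c^\infty).$$
Thus $F=1-\hat k$ equals $|\xi|^m\hat h_m$ for every $m\in\mathcal M$. With $y=|\xi|^d$, it follows that
$$\int|1-F|^2d^*\xi\le v,\qquad \int|F|^2(g_m/y)^{2m/d}d^*\xi\le75^2m^3v. \tag{5.2}$$

Because $k$ is supported in $\mathbb H$, Lemma 2(i) applies in the variable $\xi_d$ for almost every value of the other coordinates. Integrate over those coordinates and restrict the nonnegative integrand to the unit ball. This gives
$$-\int_{|\xi|<1}\log|F|^2d^*\xi\le v+1.$$

Put
$$T(y)=\max\Big\{1,\ \max_{\mathcal M}m^{-5}(g_m/y)^{2m/d}\Big\}.$$
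By (5.2), $\int_{|\xi|<1}|F|^2T\,d^*\xi\le Cv$ for an absolute constant $C$. Jensen's inequality now yields
$$\int_0^1\log T(y)\,dy\le v+1+\log Cv.$$

If $U_g(y)>0$ and $m$ attains this maximum, then $g_m>y$, so $m\le U_g(y/e)$. Hence for all $y$,
$$\log T(y)\ge\frac2dU_g(y)-5\log(1+U_g(y/e)).$$
Integrating and using Jensen's inequality again, we find
$$\frac2dI(g)\le v+1+\log Cv+5\log(1+eI(g)).$$
Since $I(g)$ is finite, this first implies $I(g)\le C_dv$. Substitution then gives $(2/d)I(g)\le v+C_d\log2v$, with a new constant.

Let $g_m\uparrow E_m$, let $\mathcal M$ increase, and let $v\downarrow V$. The omitted orders $m<d$ add at most $d-1$ to $I(E)$. This proves (2.4), and (2.5) follows from (2.3). ∎

### Proof of Theorem 2

Fix a small $\eta>0$ and put $q=1+\eta$. Choose an integer $M>d$ so large that
$$\zeta:=q^{-M/d}\le\eta,\qquad d/(2M-d)<\eta^2.$$
Both $\eta$ and $M$ will depend only on $\epsilon$ and $d$. Put $a'_m=0$ for $m<M$, $a'_M=1$, and $a'_m=\max(a_m,m^{-2})$ for $m>M$. By the definition of $I$ and (2.3), $I(a')\le I(a)+M+2$.

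For $M\le N\le\infty$ define
$$S_N(r)=\sup_{M\le m\le N}(a'_m/r^d)^{2m/d},\qquad A^2=\frac2dI(a')+1.$$
Note that $S_N(r)=r^{-2M}$ for $r\ge1$.

*Step 1: kernels.* Apply Lemma 2(ii) in the variable $\xi_d$ to $u(\xi)=U_{a'}(|\xi|^d)/d$. We obtain $k\in L_2(\mathbb H)$ such that $F=1-\hat k$ has modulus $e^{-u}$. Thus $|F|^2S_\infty(|\xi|)$ equals one in the unit ball and $|\xi|^{-2M}$ outside it. Consequently, with $N=\infty$,
$$\int|1-F|^2d^*\xi<A^2,\qquad \int|F|^2S_N(|\xi|)\,d^*\xi<4. \tag{5.3}$$
Similarly, the kernel $k\in L_2(\mathbb R^d)$ with $F=1_{\{|\xi|>1\}}$ satisfies
$$\int|1-F|^2d^*\xi<(1+\eta)^2,\qquad \int|F|^2S_N(|\xi|)\,d^*\xi<\eta^2. \tag{5.4}$$

For each finite $N$, both kernels can be replaced by compactly supported ones, the first with support inside $\mathbb H$. To see this, take $k_0\in C_c^\infty(\mathbb H)$ with integral one and vanishing moments of orders $1,\dots,N$. Put $F_0=1-\hat k_0$.

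As $\delta\to0$, $F_0(\xi/\delta)\to1$ boundedly for $\xi\ne0$, and $1-F_0(\cdot/\delta)\to0$ in $L_2$. The strict inequalities therefore persist for $F\,F_0(\cdot/\delta)$ when $\delta$ is small. Fix such a $\delta$. The function $|F_0(\xi/\delta)|^2S_N(|\xi|)$ is bounded, so they persist again when $k$ is truncated to a large compact subset of $\mathbb H$, or of $\mathbb R^d$ in the second case. The kernel corresponding to the product is the sum of the two kernels minus their convolution, and it has the required support.

*Step 2: pointwise inequalities.* Put $\lambda_l=q^l$ and $\tau_l=(\lambda_l/\gamma)^{1/d}$.

Let $K\subset\mathbb H$ be compact. Then $K$ lies in a cone $\{x_d\ge c|x|\}$ with $c>0$. A $C^1$ boundary is locally a graph with arbitrarily small Lipschitz constant. Hence, for large $\tau$, every $x\in\Omega$ admits an orthogonal map $O$ with $x+OK/\tau\subset\Omega$.

Consider only large $l$. Choose integers $N_l\ge M$ increasing to infinity so slowly that two conditions hold. First, the inclusion above holds at scale $\tau_l$ for the support of the first kernel of order $N_l$. Second, the support of the second kernel of order $N_l$ has radius $o(\tau_l)$.

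Let $T_l$ be the compression to $L_2(\Omega)$ of the multiplier $S_{N_l}(\langle\xi\rangle/\tau_l)$. This operator is real, positive, compact and injective. Put $|f|_l=\|T_l^{-1/2}f\|$. Equivalently,
$$|f|_l^2=\min\ (2\pi)^{-d}\int\frac{|\hat f(\xi)|^2}{S_{N_l}(\langle\xi\rangle/\tau_l)}\,d\xi,$$
where the minimum is over extensions of $f$ to $\mathbb R^d$. It follows that
$$|f|_{l+1}\le\zeta|f|_l,\qquad |f|_l\le(a'_m\lambda_l/\gamma)^{-s}\|f\|_m\quad(M\le m\le N_l). \tag{5.5}$$

For the minimizing extension, Fourier inversion gives
$$f(x)=\int k(t)f(x+Ot/\tau_l)\,dt+(2\pi)^{-d}\int e^{ix\cdot\xi}\hat f(\xi)F(-O^{\mathsf T}\xi/\tau_l)\,d\xi.$$
Apply the Cauchy–Schwarz inequality to both terms, and use (5.3) and the fact that $S_N$ is decreasing. We obtain
$$|f(x)|\le(\lambda_l/|\Omega|)^{1/2}(A\|f\|+2|f|_l),\qquad x\in\Omega. \tag{5.6}$$
By (5.4), outside a boundary strip of width $o(1)$ the constants $A$ and $2$ may be replaced by $1+\eta$ and $\eta$.

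*Step 3: nested spaces.* Let $Q_l$ project onto the span $Y_l$ of the eigenfunctions of $T_l$ with eigenvalue greater than one. The spectral theorem gives
$$|Q_lf|_l\le\min(\|f\|,|f|_l),\qquad \|f-Q_lf\|\le|f-Q_lf|_l\le|f|_l. \tag{5.7}$$
The dimension $n_l$ of $Y_l$ satisfies
$$(1-o(1))\lambda_l\le n_l\le((1+2\eta)^2+o(1))\lambda_l. \tag{5.8}$$
The lower bound follows from (2.1), since the multiplier is at least $(\tau_l/\langle\xi\rangle)^{2M}$. For the upper bound, write
$$n_l=\int_\Omega\sup\{f(x)^2:f\in Y_l,\ \|f\|=1\}\,dx.$$
Then use (5.6) in the boundary strip and its improved form elsewhere.

The spaces $Y_l$ need not be nested, so we perturb them. For $f\in Y_l$ put $f_l=f$ and $f_i=Q_if_{i-1}$ for $i>l$. By (5.5) and (5.7),
$$\|f_i-f_{i-1}\|\le|f_i-f_{i-1}|_i\le\zeta^{i-l}|f|_l\le\zeta^{i-l}\|f\|.$$
By (5.6), $f_i$ converges uniformly to a continuous function $J_lf$, and
$$\|J_lf-f\|\le\frac{\zeta}{1-\zeta}|f|_l,\qquad \|J_lf\|_\infty\le\Big(\frac{\lambda_l}{|\Omega|}\Big)^{1/2}\frac{A+2}{1-\zeta\sqrt q}\,\|f\|. \tag{5.9}$$
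In particular $\|J_lf\|\ge(1-2\zeta)\|f\|$, so $X_l=J_lY_l$ has dimension $n_l$. Since $J_l=J_{l+1}Q_{l+1}$ on $Y_l$, we have $X_l\subset X_{l+1}$. Moreover, (5.7) and (5.9) give, for every $f$,
$$\operatorname{dist}(f,X_l)\le\|f-J_lQ_lf\|\le2|f|_l. \tag{5.10}$$
By (5.5) the union of the $X_l$ is dense. Choose an orthonormal basis whose first $n_l$ members span $X_l$ for each $l$.

*Step 4: variance and efficiency.* Suppose $n_l\le\lambda<n_{l+1}$. The range of $P_\lambda$ lies in $X_{l+1}$, so (5.8) and (5.9) give
$$V\le\frac{q(A+2)^2}{(1-\zeta\sqrt q)^2(1-2\zeta)^2}\le(1+O(\eta))\frac2dI(a)+C(\eta,M,d).$$
The range also contains $X_l$. For large $l$ we have $\lambda_l\ge h\lambda$, where $h=q^{-1}(1+3\eta)^{-2}$. Thus (5.5) and (5.10) show that, for each $m\ge M$ and all large $\lambda$,
$$\|f-P_\lambda f\|\le2(ha'_m\lambda/\gamma)^{-s}\|f\|_m. \tag{5.11}$$
Lemma 1(ii) gives
$$E_m\ge\kappa_s2^{-1/s}ha_m,\qquad m\ge M. \tag{5.12}$$

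For $m<M$ we use a standard interpolation argument. Put $t=(h\lambda/\gamma)^{1/d}$ and $t_j=(hj/\gamma)^{1/d}$. Split $f$ into the parts $f^{\le t}$ and $f^{>t}$ with spectra in $\{\langle\xi\rangle\le t\}$ and its complement. By (5.11) at order $M$, there is a $t_*$ such that for $t\ge t_*$,
$$\Big(\sum_{t_j\ge t}\langle f,\varphi_j\rangle^2\Big)^{1/2}\le\|f^{>t}\|_{L_2(\mathbb R^d)}+2t^{-M}\|f^{\le t}\|_M.$$
Take norms in $L_2((t_*,\infty),\,2mt^{2m-1}dt)$. Minkowski's inequality and Fubini's theorem give
$$\sum_j(t_j^{2m}-t_*^{2m})_+\langle f,\varphi_j\rangle^2\le\Big(1+2\sqrt{\frac m{M-m}}\Big)^2\|f\|_m^2.$$
By Lemma 1(iii),
$$E_m\ge h\Big(1+2\sqrt{\frac m{M-m}}\Big)^{-d/m}\ge h\exp\Big(-\frac{2d}{\sqrt{M-1}}\Big),\qquad m<M. \tag{5.13}$$
Since $\kappa_s2^{-1/s}\to1$ as $s\to\infty$, the theorem follows from (5.12) and (5.13) by taking first $\eta$ small and then $M$ large. ∎

### Proof of the Corollary

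Part (ii) and the upper bound in (i) follow from Theorems 1 and 2 and (2.3).

For the lower bound in (i), let $R,L>1$. Put $a_m=\min(1,R/m)$ for $m\le RL$ and $a_m=0$ otherwise. Then $\sum a_m\ge R\log L$. Maximizing $x\log_+(R/(xy))$ over $0<x\le RL$ shows that $U_a(y)\le R/(ey)$ for $y\ge1/(eL)$, and that $U_a(y)\le RL\log(1/(Ly))$ for smaller $y$. Hence
$$I(a)\le\frac Re(3+\log L).$$
For large $v$, choose $R$ so that
$$(1+\epsilon)\frac{2R}{ed}(3+\log L)+C_{\epsilon,d}=v.$$
Theorem 2 gives a basis with $V\le v$ and $\sum E_m\ge(1-\epsilon)R\log L$. Divide by $v$, and let $v\to\infty$, then $L\to\infty$, then $\epsilon\to0$. ∎

### Proof of Theorem 3

In this proof $C$ may depend on the sequence $a$, but not on $m$, $j$, $l$ or the small parameter $\delta$.

*Step 1: a boundary correction.* Put
$$G(z)=\prod_{m\ge1}\frac z{z+a_m}.$$
Since $\sum a_m<\infty$, this function is analytic off $[-1,0]$, including at infinity, where it equals one. For $\operatorname{Re}z\ge0$ and every $m$,
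$$|G(z)|\le\min\{1,(|z|/a_m)^m\}. \tag{5.14}$$
In this half-plane, $G'/G=\sum a_m/(z(z+a_m))$ and its derivatives are bounded by multiples of powers of $1/|z|$. By (5.14), all derivatives of $G$ are therefore bounded there near zero.

Put $g=G(i/\delta)$, and take $\delta\le1/4$ so small that $|g|\ge1/2$. Define $F$ and $\Psi$ by
$$1-F=(1-G)(1-G/g)(1-G/\bar g),\qquad \Psi(z)=\frac{z(F(z)-1)}{1+\delta^2z^2}.$$
Then $|F|\le C|G|$ in the right half-plane. The singularities of $\Psi$ at $\pm i/\delta$ are removable, and $\Psi$ vanishes at infinity.

By the maximum principle, $\Psi$ is bounded on $|z|\ge2$ uniformly in $\delta$. Each of its derivatives is also uniformly bounded on $\{|z|\le3,\ \operatorname{Re}z\ge0\}$. So if the polynomial part at infinity is subtracted from $z^l\Psi$, the remainder and each of its derivatives are bounded in $\mathcal H^2$, uniformly in $\delta$.

It follows that $\Psi$ is the Laplace transform of a real smooth function $\rho$ on $[0,\infty)$. This function and all its derivatives decay faster than any power, with bounds independent of $\delta$. Also $\int\rho=\Psi(0)=0$.

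Put $\psi_j=c_j$ for $j<1/\delta$. For $j\ge1/\delta$ put
$$\psi_j(t)=c_j(t)+(2/\pi)^{1/2}\delta^2\{\rho(\delta jt)+(-1)^j\rho(\delta j(\pi-t))\}.$$

*Step 2: orthonormalization.* For a matrix $X=(X_{jl})_{j,l\ge0}$ define
$$\|X\|_*=\max\Big\{\sup_j\sum_l|X_{jl}|,\ \ \sup_l\sum_j|X_{jl}|,\ \ \sup_{j,l}(1+\max(j,l))|X_{jl}|\Big\}.$$
This norm is complete, submultiplicative and invariant under transposition. By Schur's test it dominates the operator norm on $\ell_2$.

Let $D_{jl}=\langle\psi_j-c_j,c_l\rangle$. For $j\ge1/\delta$,
$$|D_{jl}|\le C\delta^2\min\Big\{\frac{1+l}{(\delta j)^2},\ \frac{\delta j}{(1+l)^2}\Big\}.$$
The first bound follows from one integration by parts, because the primitive of $\rho$ vanishes at zero and decays rapidly. The second follows by integrating the cosine twice when $l\ge1$, and from the first bound when $l=0$.

Thus the row sums of $|D|$ are $O(\delta^2)$, its column sums are $O(\delta)$, and $\|D\|_*\le C\delta$. The Gram matrix of the $\psi_j$ is $\mathbf 1+\Gamma$, where $\Gamma=D+D^{\mathsf T}+DD^{\mathsf T}$.

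We now use triangular factorization near the identity, in the manner of Gohberg and Krein (1970). Let $\Lambda$ retain the strictly upper triangular part of a matrix and half of its diagonal. For small $\delta$, the map
$$X\mapsto-\Lambda\big(\Gamma+X\Gamma+\Gamma X^{\mathsf T}+XX^{\mathsf T}+X\Gamma X^{\mathsf T}\big)$$
is a contraction of the ball $\|X\|_*\le2\|\Gamma\|_*$. Its fixed point is upper triangular and satisfies
$$(\mathbf 1+X)(\mathbf 1+\Gamma)(\mathbf 1+X)^{\mathsf T}=\mathbf 1.$$
Hence the functions $\varphi_j=\psi_j+\sum_{l\ge j}X_{jl}\psi_l$ are orthonormal.

Their matrix in the cosine basis is $(\mathbf 1+X)(\mathbf 1+D)$, which lies within $C\delta$ of the identity in $\|\cdot\|_*$. They are therefore complete and continuous, with
$$\|\varphi_j-c_j\|_\infty\le C\delta,\qquad \|\varphi_j-c_j\|^2\le(C\delta)^2/(1+j).$$
Fix $\delta$ small enough that $C\delta\le\epsilon$. Because $X$ is upper triangular,
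$$\|f-P_\lambda f\|^2\le4\sum_{j\ge\lambda}\langle f,\psi_j\rangle^2. \tag{5.15}$$

*Step 3: approximation.* Let $\|f\|_m\le1$ and $j\ge\lambda\ge1/\delta$. Suppose first that $\hat f$ is supported in $[-\lambda/2,\lambda/2]$.

In $\langle f,\psi_j\rangle$, extend the integrals of the two correction terms to $(0,\infty)$ and $(-\infty,\pi)$ respectively. The error is $O(j^{-m-1})$, uniformly in $f$, with a constant depending on $m$ and $\delta$. For imaginary $z$, the value of the extended functional at $e^{-zt}$ is
$$\Big(\frac2\pi\Big)^{1/2}\frac z{z^2+j^2}\Big\{F\Big(\frac z{\delta j}\Big)-(-1)^je^{-\pi z}F\Big(-\frac z{\delta j}\Big)\Big\}.$$
For $|z|\le\lambda/2$, (5.14) bounds its modulus by $Cj^{-1}|z|^m(\delta a_m\lambda)^{-m}$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|\langle f,\psi_j\rangle|\le C\lambda^{1/2}j^{-1}(\delta a_m\lambda)^{-m}+O(j^{-m-1}).$$

For general $f$, the remaining high frequency part has norm at most $(2/\lambda)^m\le(\delta a_m\lambda)^{-m}$. Thus (5.15) shows that, for each $m$ and all large $\lambda$,
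$$\|f-P_\lambda f\|\le C(\delta a_m\lambda)^{-m}\|f\|_m, \tag{5.16}$$
where $C\ge1$ does not depend on $m$. Since $\kappa_m\ge1/3$, Lemma 1(ii) gives $E_m\ge\delta a_m/(3C)$. ∎

### Proof of Theorem 4

The cells $\Delta_r$ have length $O(n^{-1})$. Let $\mu^{(n)}$ be the step function equal to $\mu(t_r)$ on $\Delta_r$. Then $\|\mu-\mu^{(n)}\|=O(n^{-1})\|\mu'\|$ and $\mathbb E\mu_\lambda=P_{\lambda+1}\mu^{(n)}$. The integrated squared bias is therefore
$$\|\mu-P_{\lambda+1}\mu\|^2+O(n^{-2}).$$
Extend $\mu$ to $H^m(\mathbb R)$ and approximate it there by a function in $H^{m+1}(\mathbb R)$. Applying (5.16) at orders $m$ and $m+1$ shows that the first term is $o(\lambda^{-2m})$. The second is $o(\lambda/n)$.

The integrated variance is $\sigma^2\sum_{j\le\lambda}N(\varphi_j)^2$, where the seminorm $N$ is given by
$$N(f)^2=\sum_r\Big(\int_{\Delta_r}f\Big)^2\le Cn^{-1}\|f\|^2.$$
By Theorem 3, $\sum_{j\le\lambda}N(\varphi_j-c_j)^2=O(n^{-1}\log\lambda)$. Equation (2.8) of EHS, applied with $\mu=0$, states that under our assumptions
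$$\sum_{j\le\lambda}N(c_j)^2=\frac{\lambda}{n\pi}\int_0^\pi\frac{dt}{p(t)}+o(\lambda/n),$$
the remainder $o(\lambda^{-3})$ there arising only from the bias, which is now zero. By the triangle inequality the same expansion holds with $\varphi_j$ in place of $c_j$. This proves (4.2). ∎
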